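\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{babel,amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{crl}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lm}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rmq}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\spn}{Span}
\DeclareMathOperator{\Ran}{Ran}
\numberwithin{equation}{section}
\title{A characterization of quadratic obstructions to smooth Small-Time Local Controllability for systems with independent inputs}
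\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider control-affine systems near an equilibrium at which the control vector fields, in any number, are linearly independent. We determine exactly when the linear Lie brackets, together with the quadratic ones taken modulo the linear ones, forbid smooth small-time local controllability whatever the other terms are. This happens if and only if the quadratic approximation has no short loop, and if and only if, after a linear feedback, the brackets satisfy a \emph{cascade} of positivity conditions on nested groups of controls. The purely quadratic obstructions of Beauchard and Marbach for one control, and of Gherdaoui for two, are cascades of length one. Longer cascades may act only on very regular controls: for each $\ell\geq2$ we give a system on $\rr^{2\ell+1}$ which is small-time locally controllable with controls small in $W^{2^\ell-2,\infty}$, but not in $W^{2^\ell-1,\infty}$.

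The cascade is found by a facial reduction of the second variation. It yields a H\"older-type coercivity estimate, and then a drift. When the reduction stops early, the Borsuk--Ulam theorem provides higher-order terms which restore controllability.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Definitions}

The object of this article is the system
\begin{equation}\label{sys}
x'(t)=f_0(x(t))+\sum_{i=1}^r u^i(t)f_i(x(t)),\qquad x(0)=0,
\end{equation}
where $r\geq1$ and $f=(f_0,\dots,f_r)$ is a family of $\mathcal C^\infty$ vector fields near $0\in\rr^d$. Its solution is denoted by $x(\cdot;u)$. Throughout, we assume that
\begin{equation}\tag{H}\label{H}
f_0(0)=0,\qquad f_1(0),\dots,f_r(0)\text{ are linearly independent.}
\end{equation}
Any system $x'=\mathcal F(x,u)$ with $\mathcal F(0,0)=0$ takes this form once an integrator is placed before each input.

We write $\|\cdot\|$ for the norm of $L^2(0,T)$, and $H^m:=W^{m,2}$. Upper indices denote the components of a control and lower indices its primitives: $u_0:=u$ and $u_{j+1}(t):=\int_0^tu_j$. The following notions go back to \cite{BM18}.

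\begin{defi}
System \eqref{sys} is \emph{$W^{m,p}$-STLC} if, for all $T,\rho>0$, the set $\{x(T;u);\ \|u\|_{W^{m,p}(0,T)}\leq\rho\}$ is a neighborhood of $0$. It is \emph{smoothly STLC} if it is $W^{m,\infty}$-STLC for every $m\in\nn$.
\end{defi}

Our positive results use controls in $\mathcal C_c^\infty(0,T)$, and our negative results need no boundary condition. They therefore also hold if the controls are required to vanish at $0$ and $T$.

\begin{rmq}\label{submersion}
Call $\bar u\in\mathcal C_c^\infty(0,T)$ a \emph{regular return} if $x(T;\bar u)=0$ and the differential of $x(T;\cdot)$ at $\bar u$ maps $\mathcal C_c^\infty(0,T)$ onto $\rr^d$. By the inverse function theorem, a system which has, for every $T$, regular returns of arbitrarily small $W^{m,\infty}$ norm is $W^{m,\infty}$-STLC.
\end{rmq}

\subsection{Illustrative examples}

With one control, it is known exactly when the quadratic terms forbid smooth STLC \cite{BM18}. With two controls, Gherdaoui \cite{G} proved that they do so when one component of the state is driven, at leading order, by a positive definite quadratic form in $(u^1_k,u^2_{k'})$. Two things can happen when there is no such component.

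\begin{ex}\label{exfeedback}
Consider
\[
x_1'=u^1,\quad x_2'=u^2,\quad x_3'=x_2,\quad x_4'=x_3,\quad x_5'=(x_1+x_3)^2+x_4^2 .
\]
The leading form $(u^1_1+u^2_2)^2$ is degenerate. The feedback $u^1=v^1-x_2$, $u^2=v^2$ removes the degeneracy, since it gives $x_5'=(v^1_1)^2+(v^2_3)^2$.
\end{ex}

\begin{ex}\label{excascade}
For $\alpha\in\{0,1\}$, consider
\[
x_1'=u^1,\qquad x_2'=u^2,\qquad x_3'=x_1^2+x_2^3,\qquad x_4'=\alpha x_2^2+x_1u^2 .
\]
At high frequency $\int x_1u^2$ dominates and takes both signs. Thus, for both values of $\alpha$, the only signed combinations of the quadratic terms are the multiples of $\int x_1^2$, which does not see $u^2$.

If $\alpha=0$, the system is smoothly STLC. Take $x_1=0$ and $x_2=\ph\in\mathcal C_c^\infty(0,T)$, small and nonzero, with $\int\ph^3=0$. A compactly supported variation $(\xi_1,\xi_2)$ of $(x_1,x_2)$ moves $(x_3,x_4)(T)$ by $(3\int\ph^2\xi_2,\int\ph'\xi_1)$ at first order, so this is a regular return.

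If $\alpha=1$, it is not. Let $T\leq1$, $x_3(T)<0$ and $x_4(T)\leq0$. Then $x_2\neq0$,
\[
\|x_1\|^2\leq\|x_2\|_{L^\infty}\|x_2\|^2\qquad\text{and}\qquad\|x_2\|^2\leq\|x_1\|\,\|u^2\| .
\]
Hence $\|x_2\|^2\leq\|u^2\|^3$, which contradicts the interpolation inequality \eqref{gn2} when $T^{-2}\|u\|_{H^2}$ is small. The argument has two stages: the equation for $x_3$ makes $x_1$ negligible, and only then does the equation for $x_4$ acquire a sign.
\end{ex}

We will show that these two mechanisms, feedback and iteration, generate all quadratic obstructions.

\subsection{Algebraic background}

We follow the notation of \cite{BMunified,G}. Let $\mathcal L(X)$ be the free real Lie algebra over $X=\{X_0,\dots,X_r\}$. Substituting $f_i$ for $X_i$ in $b\in\mathcal L(X)$ gives a vector field $f_b$, with the convention $[g,h]=\mathrm Dh\cdot g-\mathrm Dg\cdot h$. We write $b0:=[b,X_0]$, $b0^l$ for its iterates, and $M^i_j:=X_i0^j$.

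Let $S_n(X)$ be the span of the brackets with exactly $n$ letters different from $X_0$, and $S_n(f)(0):=\{f_b(0);\ b\in S_n(X)\}$. The $M^i_j$ form a basis of $S_1(X)$. Since $[a,b]0=[a0,b]+[a,b0]$, the space $S_2(X)$ is spanned by the $[a,b]$ with $a,b\in S_1(X)$.

\begin{defi}[Quadratic obstruction]\label{defobs}
A system $g$ on $\rr^d$, with $r$ controls and $g_0(0)=0$, is \emph{quadratically equivalent} to $f$ if
\[
g_b(0)=f_b(0)\ \text{ for }b\in S_1(X),\qquad g_b(0)-f_b(0)\in S_1(f)(0)\ \text{ for }b\in S_2(X).
\]
We say that $f$ has a \emph{quadratic obstruction} if no system quadratically equivalent to $f$ is smoothly STLC.
\end{defi}

Set $E:=S_1(f)(0)$, $V:=\rr^d/E$, and let $\sigma:\rr^d\to V$ be the quotient map. The matrix $\mathrm Df_0(0)$ preserves $E$. It induces endomorphisms $A$ of $E$ and $K$ of $V$. For $\xi,\xi'\in E$, put
\[
B_i:=f_i(0),\qquad L_i\xi:=\sigma\mathrm Df_i(0)\xi,\qquad H(\xi,\xi'):=\sigma\mathrm D^2f_0(0)(\xi,\xi'),
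\]
and $Bu:=\sum u^iB_i$. The \emph{quadratic model} of $f$ is the following system on $E\times V$, started from $0$:
\begin{equation}\label{model}
y'=Ay+Bu,\qquad z'=Kz+Q(y,u),\qquad Q(y,u):=\tfrac12H(y,y)+\sum_{i=1}^ru^iL_iy .
\end{equation}
The map $u\mapsto y(T)$ is the differential of $x(T;\cdot)$ at $0$. On its kernel, $u\mapsto 2z(T)$ is the intrinsic Hessian of $x(T;\cdot)$. Both are determined by the data retained in Definition \ref{defobs} -- see Lemma \ref{kernel}.

\subsection{Cascades for proving obstructions}

A \emph{linear feedback} is a pair $(F,G)$ with $F:\rr^d\to\rr^r$ linear and $G\in GL_r(\rr)$. We denote by $f^{F,G}$ the system with control $v$ obtained by setting $u=Fx+Gv$ in \eqref{sys}.

\begin{defi}[Stage]\label{defstage}
Let $\emptyset\neq J\subset I\subset\llbracket1,r\rrbracket$, let $k=(k_i)_{i\in J}$ be positive integers, and let $\PP$ be a linear form on $\rr^d$ vanishing on $S_1(f)(0)$. The triple $(J,k,\PP)$ is a \emph{stage} of $f$ on $I$ if
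\begin{enumerate}[label=(S\arabic*)]
\item $\PP f_{[M^i_j,M^{i'}_{j'}]0^l}(0)=0$ for $i,i'\in J$, $j<k_i$, $j'<k_{i'}$ and $l\in\nn$,
\item $\PP f_{[M^i_j,M^{i'}_{j'}]}(0)=0$ for $i\in I\setminus J$, $i'\in I$ and $j,j'\in\nn$,
\item the matrix $\Lambda:=\big(\PP f_{[M^i_{k_i-1},M^{i'}_{k_{i'}}]}(0)\big)_{i,i'\in J}$, which is symmetric by (S1), is positive definite.
\end{enumerate}
When $I$ is not specified, it is the set of all controls.
\end{defi}

\begin{defi}[Cascade]
A \emph{cascade} of length $\ell$ is an ordered partition $J_1,\dots,J_\ell$ of $\llbracket1,r\rrbracket$ together with, for each $\nu$, a stage $(J_\nu,(k_i)_{i\in J_\nu},\PP_\nu)$ on $I_\nu:=J_\nu\cup\dots\cup J_\ell$. Its \emph{index} is
\[
N:=\prod_{\nu=1}^\ell(2\kappa_\nu),\qquad\text{where }\kappa_\nu:=\max_{i\in J_\nu}k_i .
\]
\end{defi}

Nothing is asked of $\PP_\nu$ on the quadratic brackets which involve a control of an earlier stage. Example \ref{exfeedback} has, after feedback, a cascade of length one with $k=(1,3)$. Example \ref{excascade} with $\alpha=1$ has a cascade of length two, with $J_\nu=\{\nu\}$, $k_\nu=1$ and $\PP_\nu x=x_{\nu+2}$.

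\subsection{Main results}

\begin{theorem}\label{main}
Let $f$ satisfy \eqref{H}. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The system $f$ has a quadratic obstruction.
\item For some linear feedback $(F,G)$, the system $f^{F,G}$ has a cascade.
\item For some $T>0$, the only $u\in\mathcal C_c^\infty(0,T)$ for which the solution of \eqref{model} satisfies $y(T)=0$ and $z(T)=0$ is $u=0$.
\end{enumerate}
When they fail, some polynomial system quadratically equivalent to $f$ is smoothly STLC.
\end{theorem}

The obstruction is quantitative, and it takes the form of a drift, as in \cite{BMunified,G}.

\begin{theorem}\label{drift}
Let $f$ satisfy \eqref{H} and assume that $f^{F,G}$ has a cascade of index $N$. Then $N\leq2^{d-1}$, and there are $c,C,\rho>0$ such that, whenever $0<T\leq\rho$ and $T^{1-N}\|u\|_{H^{N-1}(0,T)}\leq\rho$,
\begin{align}
\|u_1\|^N&\leq C\,|x(T;u)|\,\|u\|^{N-2},\label{holderx}\\
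\PP_1x(T;u)&\geq c\sum_{i\in J_1}\|v^i_{k_i}\|^2-C\,|x(T;u)|^{6/5},\label{driftx}
\end{align}
where $v:=G^{-1}(u-Fy)$ and $y$ is given by \eqref{model}. In particular, \eqref{sys} is not $W^{N-1,p}$-STLC for any $p\in[2,+\infty]$.
\end{theorem}

With one control, a quadratic obstruction acts from a regularity which is at most linear in $d$ \cite{BM18}. With several, an exponential regularity can be necessary.

\begin{theorem}\label{sharp}
For every $\ell\geq2$, there is a cubic system on $\rr^{2\ell+1}$ with $\ell+1$ controls, satisfying \eqref{H}, which has a cascade of index $N=2^\ell$ and is $W^{N-2,\infty}$-STLC. Thus $N-1$ cannot be replaced by $N-2$ in Theorem \ref{drift}.
\end{theorem}

We also obtain the multi-input counterpart of the classification of \cite{BM18}.

\begin{crl}\label{tricho}
Let $f$ satisfy \eqref{H}, and consider the systems quadratically equivalent to $f$.
\begin{enumerate}[label=(\alph*)]
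\item If some $f^{F,G}$ has a cascade, none of them is smoothly STLC.
\item If no $f^{F,G}$ has a stage and $S_1(f)(0)+S_2(f)(0)=\rr^d$, all of them are smoothly STLC.
\item In the remaining case, one of them is smoothly STLC and another is not even $L^\infty$-STLC.
\end{enumerate}
For fixed $d$ and $r$, each case is a semialgebraic condition on the $2$-jet of $f$ at $0$, which can be decided algorithmically when this jet has algebraic coefficients.
\end{crl}

\begin{rmq}
The word ``quadratic'' refers to the degree in the control. The controllable system of Theorem \ref{main} has the same model \eqref{model} as $f$, but not necessarily the same $2$-jet. The terms of degree two which are left out of \eqref{model} affect $\sigma x(T;u)$ only at order three or more. We do not treat dependent vectors $f_i(0)$, and we do not claim that $N-1$ is the best regularity for each individual cascade.
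\end{rmq}

\subsection{The strategy of the proof}

We consider the cone of linear forms on $V$ along which the Hessian is nonnegative in small time. If one of them gives a nonzero quadratic form, we show that a sufficiently general one defines a stage after feedback. We then set the controls of this stage to zero and start again. This scheme is modeled on the facial reduction of Borwein and Wolkowicz \cite{BW}. Each step uses Goh's transformation \cite{Goh}, iterated as in singular linear-quadratic control \cite{CA}, and the subspaces which appear are almost controllability subspaces in the sense of Willems \cite{W}. The point specific to our setting is that the span of the cone is invariant under time translation. This keeps every subsystem autonomous, and makes the final condition algebraic.

If the reduction exhausts the controls, each stage bounds its own controls by a power of the error left by the previous stages. The resulting estimate is an analogue of Sturm's error bound for linear matrix inequalities \cite{Sturm}, and the system of Theorem \ref{sharp} imitates his example of repeated squaring. As in \cite{BM18,BMunified,G}, an interpolation inequality then absorbs the cubic remainder.

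If the reduction stops early, the model has loops in every time interval. We add odd terms of higher degree, and combine these loops into regular returns.

\subsection{State of the art}

\subsubsection{For single-input systems}

The first quadratic obstruction, $f_{[X_1,X_10]}(0)\notin S_1(f)(0)$, is due to Sussmann \cite{S}. Beauchard and Marbach \cite{BM18} proved that $S_2(f)(0)\not\subset S_1(f)(0)$ always prevents smooth STLC. More precisely, the system is not $W^{2k-3,\infty}$-STLC, where $k\leq\dim E$ is the first integer such that $f_{[M^1_{k-1},M^1_k]}(0)\notin S_1(f)(0)$. This is a cascade with $r=1$. Lower regularities and quartic brackets are studied in \cite{BMunified,BMquartic}.

\subsubsection{For multi-input systems: necessary conditions}

The closest work is that of Gherdaoui \cite{G}. When $m\geq2k$, the hypothesis of his main theorem involves only linear and quadratic brackets. It then says exactly that $f$, without feedback, has a cascade of length one with $r=2$ and $k_1=k_2=k$. Section 4 of \cite{G} allows $k_1\neq k_2$, and an extension to $r$ controls is announced there. That paper also reaches lower regularities under hypotheses on higher-order brackets, which we do not address.

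Earlier, Hirschorn and Lewis \cite{HL} obtained an obstruction from one definite form with all $k_i=1$. Giraldi, Lissy, Moreau and Pomet \cite{GLMP} considered two controls with $f_2(0)=0$, a case excluded by \eqref{H}. Recently, Beauchard and Marbach \cite{BMparity} split a whole Hall basis into good and bad brackets, for any $r$. Their necessary condition assumes that all bad brackets but one vanish and that the last one is not spanned by the good ones, so it involves brackets of every order. We refer to \cite{M} for a survey. To our knowledge, neither an obstruction with several stages nor a converse statement for $r\geq2$ was known.

\subsubsection{For multi-input systems: sufficient conditions}

With several controls, quadratic terms can also produce controllability -- see \cite{Aguilar,Brockett,G2}. The argument for Corollary \ref{tricho}(b), through a regular zero of the Hessian, is classical -- see \cite[Chapter 20]{AS}. We include it to complete the classification.

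\subsection{Structure of the article}

Section \ref{sec2} gathers the tools. Section \ref{sec3} proves Theorem \ref{drift}, Section \ref{sec4} proves Theorem \ref{main} and Corollary \ref{tricho}, and Section \ref{sec5} proves Theorem \ref{sharp}. Two auxiliary proofs are given in the appendix.

\section{Requirements for the proof}\label{sec2}

In all estimates, $T\leq1$, and $\lesssim$ hides a constant independent of $T$ and of the control.

\subsection{Brackets of a quadratic model}

A \emph{model} $\Sigma$ is any system of the form \eqref{model} in which $B$ is injective, $(A,B)$ is controllable and $H$ is symmetric. For $a\in S_1(X)$, we define $B_a\in E$ and $L_a:E\to V$, linearly in $a$, by $B_{X_i}:=B_i$, $L_{X_i}:=L_i$ and
\begin{equation}\label{rec}
B_{a0}:=AB_a,\qquad L_{a0}:=H(B_a,\cdot)+KL_a-L_aA .
\end{equation}
We set $\omega(a,b):=L_bB_a-L_aB_b$. It follows from \eqref{rec} that
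\begin{equation}\label{jacobi}
\omega(a0,b)+\omega(a,b0)=K\omega(a,b).
\end{equation}

\begin{lm}\label{brackets}
If $\Sigma$ is the model of $f$, then $f_a(0)=B_a$ and $\sigma f_{[a,b]0^l}(0)=K^l\omega(a,b)$ for all $a,b\in S_1(X)$ and $l\in\nn$.
\end{lm}

\begin{proof}
For every $b\in\mathcal L(X)$, we have $f_{b0}=\mathrm Df_0\cdot f_b-\mathrm Df_b\cdot f_0$. As $f_0(0)=0$, this gives $f_{b0}(0)=\mathrm Df_0(0)f_b(0)$. Differentiating the same identity at $0$ shows that the pair $(f_a(0),\sigma\mathrm Df_a(0)|_E)$ obeys \eqref{rec}, so it equals $(B_a,L_a)$. Both formulas follow.
\end{proof}

Two systems with the same model are therefore quadratically equivalent. Writing $\PP=p\circ\sigma$ with $p\in V^*$, Definition \ref{defstage} becomes a condition on $p$, $K$ and $\omega$. We can thus speak of the stages and cascades of a model.

\subsection{Four operations on models}

\emph{Feedback.} Setting $u=Fy+Gv$ replaces $(A,B,Q)$ by $(A+BF,\,BG,\,Q(y,Fy+Gv))$, and keeps $K$. The model of $f^{F,G}$ is obtained in this way from the model of $f$.

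\emph{Restriction.} For a set $I$ of controls, let $E_I:=\spn\{A^jB_i;\ i\in I,\ j\in\nn\}$. Setting the other controls to zero gives a model $\Sigma_I$ on $E_I\times V$. The stages of $\Sigma$ on $I$ are the stages of $\Sigma_I$.

\emph{Projection.} If a subspace $W\subset V^*$ is invariant under $p\mapsto pK$, projecting $z$ gives a model $\Sigma^W$ on $E\times(V/W^\perp)$. The dual of $V/W^\perp$ is $W$.

\emph{Gauge.} Let $S:E\times E\to V$ be bilinear and symmetric. Replacing $z$ by $z-\frac12S(y,y)$ replaces $(L_i,H)$ by
\begin{equation}\label{gauge}
L_i-S(B_i,\cdot),\qquad H+KS-S(A\cdot,\cdot)-S(\cdot,A\cdot).
\end{equation}
By induction from \eqref{rec}, it replaces $L_a$ by $L_a-S(B_a,\cdot)$, so $\omega$ is unchanged. Gauges commute with feedbacks, since they act on different variables.

\begin{rmq}\label{extension}
Let $D\subset E$ be a subspace. A bilinear map $D\times E\to V$ which is symmetric on $D\times D$ extends to a symmetric map on $E\times E$. It suffices to choose a complement $D'$ of $D$ and to extend by $0$ on $D'\times D'$.
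\end{rmq}

\subsection{Excursions and loops}

Let $\mathcal O$ be a nonempty open interval. An \emph{excursion} in $\mathcal O$ is a curve $y\in\mathcal C_c^\infty(\mathcal O,E)$ such that $y'-Ay\in\Ran B$. It determines its control $u$. We denote the space of excursions by $\E(\mathcal O)$, and we set
\[
q(y):=\int_\rr e^{-tK}Q(y(t),u(t))\dd t\in V .
\]
A \emph{loop} is an excursion with $q(y)=0$. For $y\in\E((0,T))$ we have $z(T)=e^{TK}q(y)$. Hence Theorem \ref{main}(iii) says that $\E((0,T))$ contains no nonzero loop.

Feedbacks and gauges change neither $\E(\mathcal O)$ nor $q$. Moreover,
\begin{equation}\label{qprop}
q(y(\cdot-s))=e^{-sK}q(y),\qquad q\Big(\sum s_jy_j\Big)=\sum s_j^2q(y_j)\ \text{ if the $y_j$ have disjoint supports.}
\end{equation}
Since $(A,B)$ is controllable in any time with $\mathcal C_c^\infty$ controls, $\{y(0);\ y\in\E(\mathcal O)\}=E$ whenever $0\in\mathcal O$.

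\begin{lm}\label{kernel}
Let $u\in L^2(0,T)$. If $y(T)=0$, then
\[
z(T)=\frac12\sum_{i,i'=1}^r\ \sum_{j,j'\in\nn}\Big(\iint_{0<s<t<T}\frac{(T-s)^j}{j!}\frac{(T-t)^{j'}}{j'!}u^i(s)u^{i'}(t)\dd s\dd t\Big)\,\omega(M^i_j,M^{i'}_{j'}).
\]
Consequently, the models of two quadratically equivalent systems have the same $y(T)$, and the same $z(T)$ when $y(T)=0$.
\end{lm}

This is the usual formula for the Hessian. A proof is given in Appendix \ref{appkernel}.

\subsection{An approximate formula for the state}

An integration by parts gives
\begin{equation}\label{ipp}
y(t)=Bu_1(t)+\int_0^te^{(t-s)A}ABu_1(s)\dd s .
\end{equation}
Hence $\|y\|\lesssim\|u_1\|\leq\|u\|$. We also have $\|y\|_{L^\infty}+\|y'\|\lesssim\|u\|$ and $|z(T)|\lesssim\|u\|^2$.

\begin{lm}\label{approx}
If $\|u\|$ is small enough, then
\[
|x(T;u)-y(T)|\lesssim\|u_1\|\,\|u\|,\qquad|\sigma x(T;u)-z(T)|\lesssim\|u_1\|\,\|u\|^2 .
\]
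\end{lm}

\begin{proof}
Gr\"onwall's lemma gives $\|x\|_{L^\infty}\lesssim\|u\|$. The difference $\delta:=x-y$ satisfies
\[
|\delta'|\lesssim|\delta|+(|x|+|u|)|x|\lesssim(1+|u|)|\delta|+(|x|+|u|)|y| .
\]
Therefore $\|\delta\|_{L^\infty}\lesssim\|u_1\|\|u\|$, and so $\|x\|\lesssim\|u_1\|$. By Taylor's formula,
\[
|(\sigma x-z)'-K(\sigma x-z)|\lesssim|\delta|(|x|+|y|+|u|)+(|x|+|u|)|x|^2 .
\]
The integral of the right-hand side is $\lesssim\|\delta\|_{L^\infty}\|u\|+\|u\|\|x\|_{L^\infty}\|x\|\lesssim\|u_1\|\|u\|^2$.
\end{proof}

\subsection{Interpolation inequalities}

\begin{lm}
For $k,m\geq1$, and for $u$ in $L^2(0,T)$ and in $H^m(0,T)$ respectively,
\begin{align}
\|u_1\|^k&\lesssim\|u_k\|\,\|u\|^{k-1},\label{gn1}\\
\|u\|^{m+1}&\lesssim T^{-m}\|u\|_{H^m}\|u_1\|^m.\label{gn2}
\end{align}
\end{lm}

\begin{proof}
On $(0,1)$, one has $\|\ph^{(j)}\|\lesssim\|\ph\|^{1-j/n}\|\ph\|_{H^n}^{j/n}$ for $0\leq j\leq n$ \cite{N}. Taking $(\ph,j,n)=(u_k,k-1,k)$ and $(u_1,1,m+1)$ proves the case $T=1$. The general case follows by applying it to $u(T\cdot)$.
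\end{proof}

\section{A cascade creates a drift}\label{sec3}

\subsection{Vectorial relations and normal form}

Given a model $\Sigma$, a nonempty set $J$ of controls, positive integers $(k_i)_{i\in J}$ and $p\in V^*$, we write
\begin{equation}\label{defZ}
\begin{gathered}
W_p:=\spn\{pK^l;\ l\in\nn\},\qquad e_i:=A^{k_i-1}B_i\quad(i\in J),\\
Z_{J,k}:=E_{J^c}+\spn\{A^jB_i;\ i\in J,\ j\leq k_i-2\}.
\end{gathered}
\end{equation}

\begin{lm}\label{normal}
The triple $(J,k,p)$ is a stage of $\Sigma$ if and only if, after a gauge, the model $\Sigma^{W_p}$ satisfies
\begin{equation}\label{NF}
L_1=\dots=L_r=0,\qquad H(Z_{J,k},E)=0,\qquad\big(pH(e_i,e_{i'})\big)_{i,i'\in J}\text{ is positive definite.}
\end{equation}
In that case, the vectors $A^jB_i$ with $i\in J$ and $j<k_i$ are linearly independent modulo $E_{J^c}$.
\end{lm}

\begin{proof}
We work in $\Sigma^{W_p}$. Let $\M':=\spn\{M^i_j;\ i\notin J,\ j\in\nn\}$ and
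\[
\M^-:=\M'+\spn\{M^i_j;\ i\in J,\ j\leq k_i-2\},\qquad\M:=\M^-+\spn\{M^i_{k_i-1};\ i\in J\}.
\]
Then $\M^-0\subset\M$ and $Z_{J,k}=\{B_a;\ a\in\M^-\}$. By \eqref{jacobi}, conditions (S1) and (S2) together are equivalent to
\begin{equation}\label{iso}
\omega(\M,\M)=0,\qquad\omega(\M',S_1(X))=0 .
\end{equation}
Note also that, if $L_a=0$ for all $a\in\M$, then \eqref{rec} gives
\begin{equation}\label{LH}
L_{a0}=H(B_a,\cdot)\ \text{ for }a\in\M,\qquad\text{hence}\qquad\Lambda_{ii'}=pH(e_i,e_{i'}).
\end{equation}

Assume that $(J,k,p)$ is a stage. We first prove the independence, by the argument of \cite[Section 3.2]{G}. Let $a\in\M\setminus\M'$. For a suitable $n$,
\[
b:=a0^n\in\sum_{i\in J}\xi_iM^i_{k_i-1}+\M^-\qquad\text{with }\xi\neq0 .
\]
By \eqref{iso} and \eqref{jacobi}, $\omega(\M,\M^-0)=\omega(\M^-,\M0)=0$. So $p\,\omega(b,b0)=\xi^\top\Lambda\xi>0$. If $B_a$ were zero, $B_b$ and $B_{b0}$ would vanish, and so would $\omega(b,b0)$. Thus $B_a\neq0$, which is the independence.

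Now let $a\in\M$ with $B_a=0$. Then $a\in\M'$, so $L_aB_b=-\omega(a,b)=0$ for all $b\in S_1(X)$, that is, $L_a=0$. Hence $S(B_a,\cdot):=L_a$, for $a\in\M$, is well defined. It is symmetric on $\{B_a;\ a\in\M\}$ by \eqref{iso}. We extend it by Remark \ref{extension}. After this gauge, $L_a=0$ for all $a\in\M$. As $\M$ contains $X_1,\dots,X_r$ and $\M^-0$, \eqref{LH} gives \eqref{NF}.

Conversely, assume \eqref{NF}. By induction from \eqref{rec}, $L_a=0$ for $a\in\M$. Since $E_{J^c}$ is $A$-invariant and $H(E,E_{J^c})=0$, the same induction shows that $L_b$ vanishes on $E_{J^c}$ for every $b\in S_1(X)$. This gives \eqref{iso}, and \eqref{LH} gives (S3).
\end{proof}

\subsection{Coercivity of one stage}

\begin{lm}\label{coercive}
Let $(J,k,p)$ be a stage of $\Sigma$. There are $c,C>0$ such that, for $T$ small enough and all $u\in L^2(0,T)$,
\[
pz(T)\geq c\,\Delta-C|y(T)|^2,\qquad\text{where }\Delta:=\sum_{i\in J}\|u^i_{k_i}\|^2 .
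\]
\end{lm}

\begin{proof}
In Duhamel's formula for $y$, integrate by parts $k_i$ times the term containing $u^i$, for each $i\in J$. This gives
\[
y(t)\in\sum_{i\in J}u^i_{k_i}(t)e_i+\sum_{i\in J}\int_0^tu^i_{k_i}(s)\,e^{(t-s)A}Ae_i\dd s+Z_{J,k}.
\]
The second sum has $L^2$ norm $\lesssim T\Delta^{1/2}$. With the gauge $S$ and the map $H$ of \eqref{NF},
\[
pz(T)-\tfrac12pS(y(T),y(T))=\frac12\int_0^Tpe^{(T-t)K}H(y,y)\dd t=\frac12\int_0^T\sum_{i,i'\in J}\Lambda_{ii'}u^i_{k_i}u^{i'}_{k_{i'}}+O(T\Delta).
\]
The result follows because $\Lambda$ is positive definite.
\end{proof}

\subsection{Removing the controls of one stage}

We measure how far the model is from closing up by
\[
\ep(u):=|z(T;u)|+|y(T;u)|^2\lesssim\|u\|^2 .
\]

\begin{lm}\label{peel}
Let $(J,k,p)$ be a stage of $\Sigma$. Write $u=\hat u+\check u$, where $\hat u$ carries the components in $J$ and $\check u$ the others. Then $\ep(\check u)\lesssim\ep(u)+\|\hat u_1\|\,\|u\|$.
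\end{lm}

\begin{proof}
Write $y=\hat y+\check y$ accordingly. By \eqref{ipp}, $\hat y(T)=B\hat u_1(T)+O(\|\hat u_1\|)$. Moreover $\check y(T)\in E_{J^c}$, and the $B_i$ with $i\in J$ are independent modulo $E_{J^c}$ by Lemma \ref{normal}. Hence
\begin{equation}\label{bord}
|\hat u_1(T)|+|\check y(T)|\lesssim|y(T)|+\|\hat u_1\| .
\end{equation}
Next,
\[
z(T;u)-z(T;\check u)=\int_0^Te^{(T-t)K}\Big(\tfrac12H(\hat y,y+\check y)+\sum_{i=1}^ru^iL_i\hat y+\sum_{i\in J}u^iL_i\check y\Big)\dd t .
\]
The first two terms contribute $O(\|\hat u_1\|\|u\|)$, as $\|\hat y\|\lesssim\|\hat u_1\|$. After an integration by parts, the third contributes $O(|\hat u_1(T)||\check y(T)|+\|\hat u_1\|\|u\|)$. We conclude with \eqref{bord} and $\|\hat u_1\|\leq\|u\|$.
\end{proof}

\subsection{A H\"older estimate}

\begin{prop}\label{holder}
Assume that $\Sigma$ has a cascade of index $N$, and let $\Delta_1:=\sum_{i\in J_1}\|u^i_{k_i}\|^2$. Then $N\leq2^{\dim E}$ and, for $T$ small enough and $u\in L^2(0,T)\setminus\{0\}$,
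\begin{equation}\label{holderq}
\frac{\|u_1\|^N}{\|u\|^{N-2}}\lesssim\Delta_1+\frac{\ep(u)^2}{\|u\|^2}\lesssim\ep(u).
\end{equation}
\end{prop}

\begin{proof}
Lemma \ref{normal}, applied to $\Sigma_{I_\nu}$, gives $\kappa_\nu\leq\dim E_{I_\nu}-\dim E_{I_{\nu+1}}$, where $I_{\ell+1}:=\emptyset$. As $2\kappa\leq2^\kappa$, we get $N\leq2^{\dim E}$.

By homogeneity, assume that $\|u\|=1$. Let $\ep_\nu$ be the value of $\ep$ at the control obtained from $u$ by keeping only the components in $I_\nu$. Let
\[
a_\nu:=\max_{i\in J_\nu}\|u^i_1\|,\qquad\Delta_\nu:=\sum_{i\in J_\nu}\|u^i_{k_i}\|^2 .
\]
All these numbers are $\lesssim1$. Inequality \eqref{gn1} and Lemmas \ref{coercive} and \ref{peel}, applied to $\Sigma_{I_\nu}$, give
\[
a_\nu^{2\kappa_\nu}\lesssim\Delta_\nu\lesssim\ep_\nu,\qquad\ep_{\nu+1}\lesssim\ep_\nu+a_\nu .
\]
Set $\delta:=\Delta_1+\ep_1^2\lesssim\ep_1$ and $N_\nu:=(2\kappa_1)\cdots(2\kappa_\nu)$. We claim that $a_\nu+\ep_{\nu+1}\lesssim\delta^{1/N_\nu}$ for every $\nu$. For $\nu=1$, this follows from $a_1^{N_1}\lesssim\Delta_1$ and $\ep_1\leq\delta^{1/2}$. For $\nu\geq2$, it follows by induction from $a_\nu+\ep_{\nu+1}\lesssim\ep_\nu^{1/(2\kappa_\nu)}$. Hence $\|u_1\|^N\lesssim\delta$.
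\end{proof}

\subsection{Proof of the drift}

\begin{proof}[Proof of Theorem \ref{drift}]
As $\PP_1\neq0$ vanishes on $E$, Proposition \ref{holder} gives $N\leq2^{d-1}$.

Let $u\neq0$. The pair $(y,z)$ is also the trajectory of the model of $f^{F,G}$ for the control $v$. From $u=Fy+Gv$ and \eqref{ipp} for both models, $\|u\|$ is comparable to $\|v\|$, and $\|u_1\|$ to $\|v_1\|$. Write
\[
x:=x(T;u),\qquad\ep:=|z(T)|+|y(T)|^2,\qquad\Delta:=\sum_{i\in J_1}\|v^i_{k_i}\|^2,\qquad R:=\|u_1\|\,\|u\|^2 .
\]
By \eqref{gn2} with $m=N-1$, we have $\|u\|^N\lesssim\rho\|u_1\|^{N-1}$. With \eqref{holderq}, this gives
\begin{equation}\label{R}
R\lesssim\rho\,\frac{\|u_1\|^N}{\|u\|^{N-2}}\lesssim\rho\Big(\Delta+\frac{\ep^2}{\|u\|^2}\Big)\lesssim\rho\,\ep,
\end{equation}
with constants independent of $\rho$. By Lemma \ref{approx}, $|y(T)|^2\lesssim|x|^2+R$ and $\ep\lesssim|x|+R$. For $\rho$ small, \eqref{R} thus yields $\ep\lesssim|x|$. Then \eqref{holderx} follows from \eqref{holderq}.

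Lemmas \ref{approx} and \ref{coercive} give
\[
\PP_1x\geq c\Delta-C|x|^2-CR .
\]
If $\ep^2\leq\Delta\|u\|^2$, then $R\lesssim\rho\Delta$ by \eqref{R}, and $CR$ is absorbed by $c\Delta/2$. Otherwise $R\|u\|^2\lesssim\ep^2$. As $R\leq\|u\|^3$, we then have $R^{5/3}\lesssim\ep^2\lesssim|x|^2$, that is, $R\lesssim|x|^{6/5}$. In both cases \eqref{driftx} holds.

Finally, choose $e$ with $\PP_1e=1$. By \eqref{driftx}, the points $-se$ with $s>0$ small are not reached by these controls. Since $W^{N-1,p}$ embeds in $H^{N-1}$ for $p\geq2$, the system is not $W^{N-1,p}$-STLC.
\end{proof}

\section{Every quadratic obstruction is a cascade}\label{sec4}

\subsection{One step of the reduction}

Given a model $\Sigma$, consider the convex cone
\[
\mathcal P:=\{p\in V^*;\ \exists\delta>0,\ \forall y\in\E((-\delta,\delta)),\ pq(y)\geq0\}
\]
and its span $W$. If $p\in\mathcal P$, then $pe^{-sK}\in\mathcal P$ for small $s$, by \eqref{qprop}. Hence $W$ is invariant under $p\mapsto pK$.

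\begin{defi}
The model $\Sigma$ is \emph{balanced} if, after a gauge, $Q=0$ in $\Sigma^W$. This includes the case $W=\{0\}$.
\end{defi}

\begin{prop}\label{step}
If a model is not balanced, then it has a stage after a feedback.
\end{prop}

For a subspace $Z\subset E$, let $D(Z):=\Ran B+AZ$. We say that $Z$ is \emph{chained} if there are subspaces $\{0\}=Z_0\subset\dots\subset Z_s=Z$ with $Z_{j+1}\subset D(Z_j)$. In that case $Z\subset D(Z)$. The following fact of linear algebra is proved in Appendix \ref{appstrings}.

\begin{lm}\label{strings}
Let $Z$ be chained, with $D(Z)\neq Z$. There are a feedback, a nonempty set $J$ and positive integers $(k_i)_{i\in J}$ such that, after this feedback and with the notation \eqref{defZ}, $Z_{J,k}\subset Z$ and $(e_i)_{i\in J}$ is a basis of a complement of $Z$ in $D(Z)$.
\end{lm}

\begin{proof}[Proof of Proposition \ref{step}]
A stage of $\Sigma^W$ is a stage of $\Sigma$. We may therefore replace $\Sigma$ by $\Sigma^W$, and assume that $V^*$ has a basis $(p_j)$ contained in $\mathcal P$. Set $p:=\sum p_j$.

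We will use the following oscillating curves. Let $n:=\dim E$ and let $Y(s)=s^{n-1}\mathrm{Id}+\cdots$ be the adjugate of $s-A$, so that $(s-A)Y(s)$ is scalar. For $e\in E$, $\theta\in\mathcal C_c^\infty(\rr,\rr)$, $\alpha\in\rr$ and $\lambda\to+\infty$, the curve
\[
y:=Y(\partial_t)\Big[\operatorname{Re}\big((\mathrm i\lambda)^{1-n}\theta(t)\exp(\mathrm i\lambda t-\mathrm i\alpha)\big)\,e\Big]
\]
is supported in the support of $\theta$ and satisfies
\begin{equation}\label{osc}
y'-Ay\in\rr e,\qquad y=\theta\cos(\lambda t-\alpha)e+O(\lambda^{-1}),\qquad y'=-\lambda\theta\sin(\lambda t-\alpha)e+O(1).
\end{equation}

\emph{Step 1: removing the control from $Q$.} For $i\neq i'$, add the curves \eqref{osc} with $(e,\alpha)=(B_i,0)$ and $(B_{i'},\pi/2)$. The sum $y$ is an excursion, and
\[
\lambda^{-1}q(y)\longrightarrow\frac12\int\theta(t)^2e^{-tK}(L_{i'}B_i-L_iB_{i'})\dd t .
\]
Concentrating $\theta$ at $0$ gives $p_j(L_{i'}B_i-L_iB_{i'})\geq0$ for all $j$. Exchanging $i$ and $i'$, we get $L_{i'}B_i=L_iB_{i'}$. By Remark \ref{extension} and \eqref{gauge}, a gauge makes all the $L_i$ vanish.

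\emph{Step 2: a maximal subspace.} Call $Z$ \emph{admissible} if it is chained and if, in some gauge, all the $L_i$ vanish and $H(Z,E)=0$. By Step 1, $\{0\}$ is admissible. Fix an admissible $Z$ of maximal dimension and a corresponding gauge. Let $D:=D(Z)$.

We claim that every $y\in\mathcal C_c^\infty(\mathcal O,E)$ with $y'-Ay\in D$ is equal, modulo $Z$, to an element of $\E(\mathcal O)$. Indeed, if $y'-Ay\in D(Z_{j+1})$, write $y'-Ay=Bu+Aw$ with $w\in\mathcal C_c^\infty(\mathcal O,Z_{j+1})$. Then
\[
(y+w)'-A(y+w)=Bu+w'\in D(Z_j),
\]
and we iterate down to $D(Z_0)=\Ran B$. Since $H(Z,E)=0$, it follows that, for some interval $\mathcal O\ni0$ and all $j$,
\begin{equation}\label{pos}
\int p_je^{-tK}H(y,y)\dd t\geq0\qquad\text{whenever }y\in\mathcal C_c^\infty(\mathcal O,E)\text{ and }y'-Ay\in D .
\end{equation}
Applying \eqref{pos} to the curves \eqref{osc} with $e\in D$, and concentrating $\theta$ at $0$, shows that each $p_jH$ is positive semidefinite on $D$.

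\emph{Step 3: $pH(e,e)>0$ for all $e\in D\setminus Z$.} Suppose that this fails for some $e$. Then $p_jH(e,e)=0$ for all $j$, so $H(e,D)=0$ by the Cauchy--Schwarz inequality. The subspace $Z+\rr e$ is chained. We show that it is admissible, which contradicts maximality.

If $Ae\in D$, apply \eqref{pos} to $y+s\theta e$, where $y\in\E(\mathcal O)$, $\theta\in\mathcal C_c^\infty(\mathcal O,\rr)$ and $s\in\rr$. The integral is affine in $s$, so its slope $2\int\theta\,p_je^{-tK}H(e,y)\dd t$ vanishes. As $\theta$ and $j$ are arbitrary, $H(e,y(0))=0$. As $y(0)$ is arbitrary, $H(e,E)=0$.

If $Ae\notin D$, Remark \ref{extension}, used in $E/D$, gives a symmetric $S$ with $S(D,E)=0$ and $S(Ae,\cdot)=H(e,\cdot)$. By \eqref{gauge}, this gauge keeps $L_i=0$. For $\xi\in D$, it replaces $H(\xi,\cdot)$ by $H(\xi,\cdot)-S(A\xi,\cdot)$. This vanishes for $\xi=e$, and also for $\xi\in Z$ because $AZ\subset D$.

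\emph{Step 4: conclusion.} If $D=Z$, then $Z$ is $A$-invariant and contains $\Ran B$. So $Z=E$ and $Q=0$, which is excluded. We can thus apply Lemma \ref{strings}. Its feedback does not change $Q$, which is independent of $u$. By Step 3, \eqref{NF} holds, and Lemma \ref{normal} shows that $(J,k,p)$ is a stage.
\end{proof}

\subsection{Iteration}

\begin{prop}\label{alternative}
For every model $\Sigma$, there is a feedback after which either $\Sigma$ has a cascade, or $\Sigma_I$ is balanced for some nonempty set $I$ of controls.
\end{prop}

\begin{proof}
We argue by induction on $r$. If $\Sigma$ is balanced, there is nothing to prove. Otherwise, after a feedback, it has a stage $(J,k,p)$. If $J^c=\emptyset$, this stage is a cascade.

If $J^c\neq\emptyset$, the induction hypothesis provides a feedback $(F,G)$ for $\Sigma_{J^c}$. Extend $F$ linearly from $E_{J^c}$ to $E$, and leave the controls in $J$ untouched. The resulting feedback of $\Sigma$ preserves $E_{J^c}$, the vectors $B_i$ for $i\in J$, and the map induced by $A$ on $E/E_{J^c}$. So it preserves $Z_{J,k}$ and the classes of the $e_i$ modulo $Z_{J,k}$. It also preserves the map $Q$ of \eqref{NF}, which is independent of $u$. By Lemma \ref{normal}, $(J,k,p)$ is still a stage. Now either $\Sigma_{J^c}$ has a balanced restriction, or it has a cascade, which this stage completes into a cascade of $\Sigma$.
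\end{proof}

\subsection{Loops of a balanced model}

We use the conic form of B\'ar\'any's colorful Carath\'eodory theorem \cite{Barany}. It states that, if a vector of an $n$-dimensional space lies in the convex cone generated by each of $n$ given subsets, then it is a nonnegative combination of $n$ vectors, one taken from each subset.

\begin{lm}\label{onto}
Let $\Sigma$ be balanced and $V_0:=\spn q(\E(\rr))$. Then $q(\E(\mathcal O))=V_0$ for every nonempty open interval $\mathcal O$. In particular, $\E(\mathcal O)$ contains a nonzero loop.
\end{lm}

\begin{proof}
Since $q$ is gauge invariant, every element of $W$ vanishes on $V_0$. Let $p\in V^*$ satisfy $pq\geq0$ on $\E(\mathcal O)$, and let $s\in\mathcal O$. By \eqref{qprop}, $pe^{-sK}\in\mathcal P$. Hence $p\in W$, and $p$ vanishes on $V_0$. The convex cone generated by $q(\E(\mathcal O))$ is thus contained in no closed half-space of $V_0$, so it equals $V_0$.

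Apply this to $\dim V_0$ disjoint subintervals $\mathcal O_j$ of $\mathcal O$. By B\'ar\'any's theorem, every vector of $V_0$ has the form $\sum s_j^2q(y_j)=q(\sum s_jy_j)$ with $y_j\in\E(\mathcal O_j)$.

Finally, take a nonzero excursion $y$ in one subinterval and an excursion $\tilde y$ in a disjoint one, with $q(\tilde y)=-q(y)$. Then $y+\tilde y$ is a nonzero loop.
\end{proof}

\subsection{Restoring controllability}

\begin{prop}\label{completion}
Assume that, after a feedback, $\Sigma_I$ is balanced for some nonempty $I$. There is a polynomial map $h:E\to V$, vanishing to order three at $0$, such that the system
\begin{equation}\label{completed}
y'=Ay+Bu,\qquad z'=Kz+Q(y,u)+h(y)
\end{equation}
is smoothly STLC. Here $A$, $B$ and $Q$ are those of $\Sigma$ before the feedback.
\end{prop}

\begin{proof}
We may assume that $n:=\dim V\geq1$. Let $\E_I(\mathcal O)$ be the space of excursions of the balanced model. It is a subspace of $\E(\mathcal O)$, with the same map $q$.

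There is $\mu\in E^*$ such that every $\ph\in\mathcal C_c^\infty(\mathcal O,\rr)$ equals $\mu y$ for some $y\in\E_I(\mathcal O)$. To see this, work after the feedback, fix $i\in I$ and let $n_0:=\dim E_{\{i\}}$. Choose $\mu$ with $\mu A^jB_i=0$ for $j<n_0-1$ and $\mu A^{n_0-1}B_i=1$. The forms $\mu A^j$, $j<n_0$, are coordinates on $E_{\{i\}}$. The curve in $E_{\{i\}}$ defined by $\mu A^jy=\ph^{(j)}$ satisfies $y'-Ay\in\rr B_i$, as required.

Let $\zeta_1,\dots,\zeta_n$ be a basis of $V$. Set
\[
h(y):=\sum_{j=1}^n(\mu y)^{2j+1}\zeta_j,\qquad\Phi(y):=q(y)+\int e^{-tK}h(y(t))\dd t .
\]
For $y\in\E((0,T))$, the final state of \eqref{completed} is $(0,e^{TK}\Phi(y))$. The map $\Phi$ is additive on excursions with disjoint supports. In Steps 1 and 2, $p\in V^*\setminus\{0\}$ and the interval $\mathcal O$ are arbitrary.

\emph{Step 1: there is a loop $w\in\E(\mathcal O)$ such that the polynomial $s\mapsto p\Phi(sw)$ is nonzero.} Choose $j$ and disjoint subintervals $\mathcal O',\mathcal O''$ of $\mathcal O$ such that $pe^{-tK}\zeta_j$ does not vanish on $\mathcal O'$. Take $y\in\E_I(\mathcal O')$ with $\mu y\geq0$ and $\mu y\not\equiv0$. By Lemma \ref{onto}, there is $\tilde y\in\E_I(\mathcal O'')$ with $q(\tilde y)=-q(y)$. Both $\tilde y+y$ and $\tilde y-y$ are loops. The coefficients of $s^{2j+1}$ in their polynomials differ by $2\int(\mu y)^{2j+1}pe^{-tK}\zeta_j\dd t\neq0$, so one of them is suitable.

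\emph{Step 2: for every $m$, there is $y\in\E(\mathcal O)$, with a control arbitrarily small in $W^{m,\infty}$, such that $\Phi(y)=0$ and $p\,\mathrm D\Phi(y)$ is nonzero on $\E(\mathcal O)$.} Take loops $w_0,\dots,w_n$ as in Step 1, in disjoint subintervals of $\mathcal O$. Since $q(w_j)=0$ and $h$ is odd, the map
\[
s\in\rr^{n+1}\longmapsto\Phi\Big(\sum s_jw_j\Big)=\sum\Phi(s_jw_j)\in V
\]
is odd. By the Borsuk--Ulam theorem, it has a zero $s$ on each sphere $|s|=\delta$. Set $y:=\sum s_jw_j$ and pick $j$ with $s_j\neq0$. Then $p\,\mathrm D\Phi(y)w_j$ is the derivative at $s_j$ of a nonzero odd polynomial. For small $\delta$, none of these $n+1$ derivatives has a nonzero root in $[-\delta,\delta]$. Hence $p\,\mathrm D\Phi(y)w_j\neq0$.

\emph{Step 3: a regular return.} Fix $T$ and $m$, and disjoint intervals $\mathcal O_1,\dots,\mathcal O_n\subset(0,T)$. We choose small $y_j\in\E(\mathcal O_j)$ with $\Phi(y_j)=0$, one after the other. If
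\[
\sum_{i<j}\mathrm D\Phi(y_i)\,\E(\mathcal O_i)\neq V,
\]
we apply Step 2 in $\mathcal O_j$ with a form $p\neq0$ vanishing on this subspace. Otherwise we take $y_j=0$. The dimension of the subspace increases until it reaches $n$. So $\bar y:=\sum y_j$ satisfies $\Phi(\bar y)=0$ and $\mathrm D\Phi(\bar y)\E((0,T))=V$. Since the linear map $u\mapsto y(T)$ is onto $E$, the control of $\bar y$ is a regular return of \eqref{completed}. It is arbitrarily small in $W^{m,\infty}$, and Remark \ref{submersion} applies.
\end{proof}

\subsection{Proof of the classification}

We choose a complement of $E$ in $\rr^d$. This identifies \eqref{model} and \eqref{completed} with polynomial systems on $\rr^d$ which have the same model as $f$. By Lemma \ref{brackets}, they are quadratically equivalent to $f$.

\begin{proof}[Proof of Theorem \ref{main}]
Loops are invariant under feedback, so (ii) implies (iii) by \eqref{holderq}. If (ii) fails, Proposition \ref{alternative} gives a balanced restriction. Then (iii) fails by Lemma \ref{onto}, and (i) fails by Proposition \ref{completion}, with a polynomial system. Thus (ii) and (iii) are equivalent, and (i) implies both.

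Finally, assume (iii) and let $g$ be quadratically equivalent to $f$. Then $g$ satisfies \eqref{H} and, by Lemma \ref{kernel}, it satisfies (iii). So it satisfies (ii). By Theorem \ref{drift}, it is not smoothly STLC.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tricho}]
Case (a) and the first half of (c) are contained in Theorem \ref{main}. In case (c), the model itself is not $L^\infty$-STLC. Indeed, let $T$ be small and $y(T)=0$. If there is a stage after some feedback, $z(T)$ lies in a fixed half-space by Lemma \ref{coercive}. If there is none, $z(T)\in\sigma S_2(f)(0)\neq V$ by Lemma \ref{kernel}.

In case (b), the model is balanced by Proposition \ref{step}, so $\omega=0$ in $\Sigma^W$. The values of $\omega$ span $V$, so $W=\{0\}$. A form vanishing on $V_0$ belongs to $\mathcal P$, so $V_0=V$.

Fix $T>0$ and a basis $\zeta_1,\dots,\zeta_n$ of $V$, and let $\zeta_0:=-\sum_{j\geq1}\zeta_j$. By Lemma \ref{onto}, there are excursions $y_0,\dots,y_n$ in disjoint subintervals of $(0,T)$ with $e^{TK}q(y_j)=\zeta_j$. For $s\in\rr^n$, let $U(s)$ be the control of $y_0+\sum s_jy_j$. Let $\Gamma:E\to\mathcal C_c^\infty(0,T)$ be a linear right inverse of $u\mapsto y(T)$. For any $g$ quadratically equivalent to $f$, with solution $x_g$, consider
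\[
\Psi(\delta,s,\xi):=\delta^{-2}x_g\big(T;\delta U(s)+\delta^2\Gamma\xi\big).
\]
By Lemmas \ref{kernel} and \ref{approx}, $\Psi$ extends smoothly to $\delta=0$, with
\[
\Psi(0,s,\xi)=\xi+\psi(s),\qquad\sigma\psi(s)=\sum_{j=1}^n(s_j^2-1)\zeta_j .
\]
At $s=(1,\dots,1)$ and $\xi=-\psi(s)\in E$, this map vanishes and its differential in $(s,\xi)$ is invertible. The implicit function theorem gives, for small $\delta\neq0$, a regular return of size $O(\delta)$ in every $W^{m,\infty}$. So $g$ is smoothly STLC.

It remains to bound the indices in Definition \ref{defstage}. We have $k_i\leq d$ by Lemma \ref{normal}. By the Cayley--Hamilton theorem, it suffices to take $l<d$ in (S1), and $j<d$ to span $S_1(f)(0)$. Likewise, $j,j'<d+d^2$ suffice in (S2) and to span $S_2(f)(0)$, because the $1$-jet of $f_{a0}$ at $0$ is a fixed linear function of that of $f_a$. Each case is therefore given by an explicit first-order formula over $\rr$ in the $2$-jet of $f$, and the Tarski--Seidenberg theorem applies.
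\end{proof}

\section{An exponential regularity threshold}\label{sec5}

\begin{proof}[Proof of Theorem \ref{sharp}]
Write $w:=u^{\ell+1}$ and consider
\[
\left\{\begin{array}{ll}
x_j'=u^j,&1\leq j\leq\ell+1,\\
z_1'=x_1^2+x_\ell^2\,w,&\\
z_j'=x_j^2+x_{j-1}w,&2\leq j\leq\ell-1,\\
z_\ell'=x_\ell^2+x_{\ell+1}^2+x_{\ell-1}w.&
\end{array}\right.
\]
Take $J_\nu=\{\nu\}$ for $\nu<\ell$, $J_\ell=\{\ell,\ell+1\}$, all $k_i=1$, and let $\PP_\nu$ be the coordinate $z_\nu$. The coordinates $x_j$ with $j<\nu$ vanish on $E_{I_\nu}$, so each $\Sigma_{I_\nu}$ satisfies \eqref{NF} without any gauge. We thus have a cascade of index $N=2^\ell$.

Let $m:=N-2\geq2$. Fix $T>0$ and a small $\eta>0$. We build a trajectory from three pieces with disjoint supports, depending on parameters $\tau\to0$ and $\lambda\to+\infty$. On each piece we prescribe compactly supported functions $x_j$. The contributions of the pieces to $z(T)$ add up. We write $\asymp$ for equality up to positive constants which may depend on $T$, $\eta$ and $\ell$.

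\emph{A concentrated bump.} Choose $\ph,\psi\in\mathcal C_c^\infty(0,1)$ with $\int\ph^2\psi'=-1$. On $(0,\tau)\subset(0,T/4)$, set
\[
x_\ell=\eta\tau^{m+1}\ph(t/\tau),\qquad x_{\ell+1}=\eta\tau^{m+1}\psi(t/\tau),\qquad x_j=0\quad(j<\ell).
\]
The control is $O(\eta)$ in $W^{m,\infty}$. This piece adds $-\eta^3\tau^{3m+3}$ to $z_1$, a quantity $\asymp\tau^{2m+3}$ to $z_\ell$, and nothing to the other $z_j$.

\emph{An oscillation.} Choose a nonzero $\theta\in\mathcal C_c^\infty(T/4,T/2)$ and set
\[
x_{\ell+1}=\eta\lambda^{-m-1}\theta(t)\sin(\lambda t),\qquad w=x_{\ell+1}',\qquad x_\ell=0,\qquad x_j=-\beta_jw\quad(j<\ell),
\]
where $\beta_{\ell-1}:=2\|x_{\ell+1}\|^2/\|w\|^2$ and $\beta_{j-1}:=2\beta_j^2$, the norms being those of this piece. Then $\|w\|^2\asymp\lambda^{-2m}$ and $\beta_j\asymp\lambda^{-2^{\ell-j}}$. For large $\lambda$, the control is again $O(\eta)$ in $W^{m,\infty}$. This piece adds
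\[
\beta_1^2\|w\|^2\asymp\lambda^{-3m-2}\ \text{ to }z_1,\qquad-\|x_{\ell+1}\|^2\asymp-\lambda^{-2m-2}\ \text{ to }z_\ell,
\]
and $-\beta_j^2\|w\|^2<0$ to $z_j$ for $1<j<\ell$.

Since $m>0$, we can choose $\gamma$ such that
\[
\frac{2m+2}{2m+3}<\gamma<\frac{3m+2}{3m+3}.
\]
Set $\tau:=\lambda^{-\gamma}$. For large $\lambda$, the bump dominates in $z_1$ and the oscillation dominates in $z_\ell$. Hence every $z_j(T/2)$ is negative, and tends to $0$ as $\lambda\to+\infty$.

\emph{A correction.} Choose $\chi\in\mathcal C_c^\infty(T/2,T)$ with $\|\chi\|=1$, and set $x_{\ell+1}=0$ and $x_j=s_j\chi$ for $j\leq\ell$. This piece adds $s_j^2$ to $z_j$. For $s_j=|z_j(T/2)|^{1/2}$, the final state is $0$, and the differential of $z(T)$ with respect to $s$ is invertible. The linear map $u\mapsto(x_1,\dots,x_{\ell+1})(T)$ is onto. We have therefore built a regular return whose $W^{m,\infty}$ norm is $O(\eta)$ for large $\lambda$. As $\eta$ is arbitrary, Remark \ref{submersion} concludes the proof.
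\end{proof}

\appendix
\section{Postponed proofs}

\subsection{The Hessian in terms of brackets}\label{appkernel}

\begin{proof}[Proof of Lemma \ref{kernel}]
By \eqref{rec}, $B_{M^i_j}$ and $L_{M^i_j}$ grow at most geometrically in $j$. We may thus set
\[
B_i(s):=\sum_j\frac{s^j}{j!}B_{M^i_j}=e^{sA}B_i,\qquad L_i(s):=\sum_j\frac{s^j}{j!}L_{M^i_j}.
\]
Then $y(T)=\sum_i\int_0^Tu^i(s)B_i(T-s)\dd s$, which depends only on the $B_a$. Define
\[
\Theta_T(s,t):=\sum_{i,i'}u^i(s)u^{i'}(t)\,L_{i'}(T-t)B_i(T-s),\qquad\tilde z(T):=\iint_{0<s<t<T}\Theta_T(s,t)\dd s\dd t .
\]
By \eqref{rec},
\[
(\partial_T-K)\big[L_{i'}(T-t)B_i(T-s)\big]=H\big(B_{i'}(T-t),B_i(T-s)\big).
\]
As $H$ is symmetric, we obtain $\tilde z'=K\tilde z+\frac12H(y,y)+\sum u^iL_iy$. Hence $\tilde z=z$.

If $y(T)=0$, then $\int_0^T\Theta_T(s,t)\dd s=0$, so the integral of $\Theta_T$ over $(0,T)^2$ vanishes. Therefore
\[
z(T)=\frac12\iint_{0<s<t<T}\big(\Theta_T(s,t)-\Theta_T(t,s)\big)\dd s\dd t,
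\]
which is the stated formula. The last assertion follows from Lemma \ref{brackets}.
\end{proof}

\subsection{Chained subspaces}\label{appstrings}

\begin{proof}[Proof of Lemma \ref{strings}]
The subspaces $D(Z_j)$ are unchanged by feedback. Write $D:=D(Z)$. Let $R$ be the largest subspace of $Z$ such that $AR\subset R+\Ran B$. It exists because this property is stable under sums, and it is also unchanged by feedback. After a first feedback, $AR\subset R$. We denote images in $E/R$ by a bar, and we let $\bar U$ be the image of $\Ran B$.

The map $\bar Z\to\bar D/\bar U$ induced by $A$ is onto by the definition of $D$. It is also injective: if $\xi\in Z$ and $A\xi\in R+\Ran B$, then $\xi\in R$ by the maximality of $R$. Hence there is a unique linear map $\tau:\bar D\to\bar Z\subset\bar D$ such that
\[
A\tau\xi-\xi\in\bar U\qquad\text{for all }\xi\in\bar D .
\]
Its kernel is $\bar U$ and its range is $\bar Z$. It sends $\overline{D(Z_j)}$, and hence $\bar Z_{j+1}$, into $\bar Z_j$. So $\tau$ is nilpotent.

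Take a Jordan basis $(c_{i,j})_{i\in J,\,0\leq j<k_i}$ of $\bar D$, with $\tau c_{i,0}=0$ and $\tau c_{i,j+1}=c_{i,j}$. The set $J$ is nonempty because $\bar D\neq\bar Z$. The $c_{i,0}$ form a basis of $\bar U$, and the $c_{i,j}$ with $j\leq k_i-2$ form a basis of $\bar Z$.

After a linear change of the controls, we may assume that $J\subset\llbracket1,r\rrbracket$, that $\bar B_i=c_{i,0}$ for $i\in J$, and that $B_i\in R$ for $i\notin J$. For $j\leq k_i-2$, we have $Ac_{i,j}-c_{i,j+1}\in\bar U$. So a further feedback, with $F$ vanishing on $R$, achieves $Ac_{i,j}=c_{i,j+1}$ for these $j$. The subspace $R$ is still $A$-invariant, so $E_{J^c}\subset R\subset Z$. Finally, $\overline{A^jB_i}=c_{i,j}$ for $i\in J$ and $j<k_i$. As $R\subset Z\subset D$, both conclusions follow.
\end{proof}

\end{document}
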